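# Good Boxes in Hypergraphs of Bounded Slicewise VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Medrano Martín del Campo characterized VC classes by the existence of linear-sized good pairs. In that setting, one good pair and a whole regularity partition both have cost polynomial in $1/\epsilon$. We show that these costs separate for $k$-partite $k$-uniform hypergraphs whose links have bounded VC dimension, where regularity partitions can need exponentially many parts. For fixed $k$ and a fixed bound on the dimension, we prove that edge density at least $\epsilon$ forces a box of measure $\epsilon^{O(1)}$ and edge density at least $1-\epsilon$. We also prove that $\exp(O(\log^{k-1}(1/\epsilon)))$ disjoint $\epsilon$-homogeneous boxes cover all but an $\epsilon$ fraction of the tuples. For $k=3$ this is optimal up to a factor $\log\log(1/\epsilon)$ in the exponent, already for links of VC dimension two.

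**Keywords and phrases** Vapnik–Chervonenkis, slicewise VC dimension, good sets, Regularity Lemma, Erdős–Hajnal, unambiguous DNF

## 1 Introduction

Good sets are the pieces from which the Stable Regularity Lemma is built [19], and their existence at linear size characterizes Littlestone classes [18]. Medrano Martín del Campo [20] found the corresponding local objects for VC classes, namely good pairs. She obtained them in three ways: by growing a VC tree, from Haussler's Packing Lemma, and from the VC Regularity Lemma. All three give bounds polynomial in $\epsilon$. For graphs, then, the advantage of a local argument is limited to the exponent.

For hypergraphs the advantage turns out to be exponential. The natural hypothesis is bounded *slicewise* VC dimension: fixing all but two coordinates always leaves a VC class. Here Haussler's lemma no longer gives a polynomial number of vertex types, and regularity partitions can need $2^{(1/\epsilon)^{\Omega(1)}}$ parts [25].

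We prove three results on $k$-partite $k$-uniform hypergraphs of slicewise VC dimension at most $d$. A box is a product of $k$ vertex sets, and implicit constants depend on $k$ and $d$.

1. **One box has polynomial cost** (Theorem 6). If the edge density is at least $\epsilon$, some box of measure $\epsilon^{O(1)}$ has edge density at least $1-\epsilon$. Consequently, when all parts have size $n$, there is a complete or empty box with sides $n^{\Omega(1)}$.
2. **A partition into boxes has quasi-polynomial cost** (Theorem 9). All but an $\epsilon$ fraction of the tuples can be covered by $\exp(O(\log^{k-1}(1/\epsilon)))$ disjoint $\epsilon$-homogeneous boxes.
3. **Such a partition can have superpolynomial cost** (Theorem 11). For $k=3$ and $d=2$, it can need $\exp(\Omega(\log^2(1/\epsilon)/\log\log(1/\epsilon)))$ boxes.

### Prior and Related Work

Polynomial regularity lemmas hold for graphs of bounded VC dimension [3, 17, 10], and for hypergraphs under a stronger notion of VC dimension than the slicewise one [5, 10].

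Under the slicewise hypothesis, Chernikov and Towsner [6] and, for $k=3$, Terry and Wolf [26] proved that homogeneous partitions of bounded size exist. For $k=3$, Terry gave a double exponential upper bound [24] and an exponential lower bound [25]. Gishboliner, Shapira and Wigderson [11] proved an exponential upper bound for every $k$. Their theorem gives the best earlier bounds we know for items 1 and 2: one box of measure $2^{-(1/\epsilon)^{O(1)}}$, and a partition into $2^{(1/\epsilon)^{O(1)}}$ boxes. They also raise problems on analogues of Rödl's theorem and of the Erdős–Hajnal conjecture. Item 1 gives partite statements of both kinds.

Our corollary on complete boxes is known for graphs [8, 9]. It includes a Kővári–Sós–Turán bound whose exponent does not depend on the size of the forbidden box. Papadopoulos [23] proved such a bound for partition-wise stable hypergraphs.

Partitions into boxes go back to the cylinder regularity lemma of Duke, Lefmann and Rödl [7]. Our proof of item 2 combines the VC tree of [20, Lemma 17] with the halving strategy from communication complexity [2, 27, 21], which was adapted to product distributions in [15].

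Item 3 builds on lower bounds for the clique versus independent set problem. It uses unambiguous DNFs [12, 4, 22], blockwise density and density-restoring partitions [13, 14], and a variant of cheat sheets [1]. What is new there is a three-party construction that is hard under the uniform distribution while all its links have VC dimension at most two.

## 2 Paper Overview

Section 3 contains the definitions and Section 4 the statements. Sections 5 and 6 prove the two upper bounds. Section 7 constructs and analyzes the example behind the lower bound. Section 8 compares the results with those given by regularity, and Section 9 lists open questions. The two external theorems used in the proofs are stated in Appendix A.

## 3 Background

### 3.1 Notation

▶ **Definition 1.** *A* $k$-graph *is a function $f:X_1\times\dots\times X_k\to\{0,1\}$. Its* edges *are the tuples with value $1$. A* box *is a nonempty product $A_1\times\dots\times A_k$ with $A_i\subseteq X_i$, and the sets $A_i$ are its* sides.

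Thus all our hypergraphs are partite. Except in Corollary 7, each $X_i$ is finite and carries a probability measure of full support. We write $\mu$ for each of these measures and for any product of them. Random vertices are drawn independently from these measures. A random element of a subset is drawn from the conditional measure. An empty product of sets is a single point. Throughout, $d\ge1$.

### 3.2 Slicewise VC dimension

A family of subsets of $X$ *shatters* $S\subseteq X$ if its members cut out every subset of $S$. Its *VC dimension* is the supremum of the sizes of the finite sets it shatters.

▶ **Definition 2** (Slicewise VC dimension). *A* link *of $f$ is a bipartite graph obtained by fixing all but two coordinates. Each side of a link defines a family of neighborhoods in the other side. We write $\mathrm{SVC}(f)$ for the supremum of the VC dimensions of all these families. For $k=1$ we set $\mathrm{SVC}(f)=0$.*

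For example, take any bipartite graph $G$, and let $f(x,y,z)=1$ when $y=z$ and $xy$ is an edge of $G$. Then $\mathrm{SVC}(f)\le1$, although $f$ encodes all of $G$.

▶ **Lemma 3.** *The bound $\mathrm{SVC}\le d$ is preserved by complementing, fixing a coordinate, adding a dummy coordinate, and composing with maps $X_i'\to X_i$. A product of $m$ functions on the same domain, each with $\mathrm{SVC}\le d$, has $\mathrm{SVC}$ bounded in terms of $d$ and $m$.*

**Proof.** Complementing and fixing a coordinate create no new shattered sets. A link involving a dummy coordinate has VC dimension at most $1$. After composing with maps, a shattered set maps injectively onto a shattered set.

For a product, Theorem 23 shows that a link has at most $(t+1)^{dm}$ traces on any $t$ points. This is less than $2^t$ for large $t$. ◀

### 3.3 Good boxes and antigood sets

▶ **Definition 4.** *A box $R$ is* $\epsilon$-homogeneous *if $\Pr[f=1\mid R]\in[0,\epsilon]\cup[1-\epsilon,1]$. It is* symmetric $\epsilon$-good *if, for every $i$ and every vertex $v$ of its $i$-th side,*
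$$\Pr[f=1\mid R,\ x_i=v]\in[0,\epsilon)\cup(1-\epsilon,1].$$

▶ **Definition 5.** *The* antigood set *of a box $P\subseteq X_1\times\dots\times X_{k-1}$ is*
$$\mathrm{Anti}(P,\epsilon)=\{z\in X_k:\ \epsilon\le \Pr_{u\in P}[f(u,z)=1]\le1-\epsilon\}.$$

For $k=2$ these are the symmetric good pairs and the antigood sets of [20].

## 4 Contributions of this work

### 4.1 Good boxes of polynomial size

▶ **Theorem 6.** *For all $k,d\ge1$ there is $C\ge1$ such that the following holds. Let $f$ be a $k$-graph with $\mathrm{SVC}(f)\le d$, let $\delta\in(0,1/2]$, and suppose $\Pr[f=1]\ge\delta$. Then some box $R$ satisfies*
$$\mu(R)\ge\delta^{C}\qquad\text{and}\qquad\Pr[f=0\mid R]\le\delta.$$

This extends the characterization in [20, Theorem 15] to every arity, with polynomial bounds.

▶ **Corollary 7.** *Let $k\ge2$, and let $f$ be a $k$-graph on possibly infinite sets. Give each finite box the uniform measure. The following are equivalent:*

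**(a)** $\mathrm{SVC}(f)<\infty$;

**(b)** *there is $C$ such that, for every $\epsilon\in(0,1/2)$, every finite box $R$ contains a symmetric $\epsilon$-good box with at least $\epsilon^C|R|$ points;*

**(c)** *there are $\epsilon_0\in(0,1/2)$ and $c>0$ such that every finite box $R$ contains a symmetric $\epsilon_0$-good box with at least $c|R|$ points.*

▶ **Corollary 8.** *For all $k,d$ there is $c>0$ such that the following holds for large $n$. A $k$-graph with parts of size $n$, with $\mathrm{SVC}\le d$, and with at least $n^{k-c}$ edges contains a box consisting of edges whose sides all have size $\lfloor n^c\rfloor$. Without the assumption on the number of edges, it is constant on some box of that size.*

### 4.2 Partitions into boxes with small antigood sets

▶ **Theorem 9.** *For all $k\ge2$ and $d$ there is $C$ such that the following holds. Let $f$ be a $k$-graph with $\mathrm{SVC}(f)\le d$, and let $\epsilon\in(0,1/2]$. There are a partition $\mathcal P$ of $X_1\times\dots\times X_{k-1}$ into at most*
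$$\exp\big(C\log^{k-1}(1/\epsilon)\big)$$
*boxes, and sets $N_P\subseteq X_k$ for $P\in\mathcal P$, such that*
$$\Pr_{u,z}\big[f(u,z)\ne\mathbf 1[z\in N_{P(u)}]\big]\le\epsilon.$$
*Here $P(u)$ is the box containing $u$.*

▶ **Corollary 10.** *Under the same hypotheses, and with a larger $C$, each of the following exists with at most $\exp(C\log^{k-1}(1/\epsilon))$ boxes:*

**(a)** *a partition of $X_1\times\dots\times X_{k-1}$ in which the boxes $P$ with $\mu(\mathrm{Anti}(P,\epsilon))>\epsilon$ have total measure at most $\epsilon$;*

**(b)** *a partition of $X_1\times\dots\times X_k$ in which the boxes that are not $\epsilon$-homogeneous have total measure at most $\epsilon$.*

**Proof.** Apply Theorem 9 with error $\epsilon^3$. For (a), a box with $\mu(\mathrm{Anti}(P,\epsilon))>\epsilon$ contributes more than $\epsilon^2\mu(P)$ to the error. For (b), take the nonempty sets among $P\times N_P$ and $P\times(X_k\setminus N_P)$. Any such box $R$ that is not $\epsilon$-homogeneous contributes more than $\epsilon\mu(R)$ to the error. ◀

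### 4.3 A lower bound

▶ **Theorem 11.** *There is $c>0$ such that, for every sufficiently small $\epsilon>0$, some $3$-graph $f$ with $\mathrm{SVC}(f)\le2$ has the following property under the uniform measure. Every family of disjoint $\epsilon$-homogeneous boxes of total measure at least $1/2$ has at least*
$$\exp\left(c\,\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\right)$$
*members.*

Adding parts with one vertex gives the same lower bound for every $k\ge3$.

## 5 Proof of Theorem 6

We use induction on $k$. The key observation is that several variables can be merged into one when no constraint involves two of them. This lowers the arity and keeps the slicewise dimension bounded.

▶ **Lemma 12.** *Suppose Theorem 6 holds in arity $r$ for every $d$. Then for all $d,m$ there is $K$ such that the following holds. Let $X=X_1\times\dots\times X_{r-1}$. For $l\le m$, let $g_l:X\times Y_l\to\{0,1\}$ be an $r$-graph with $\mathrm{SVC}(g_l)\le d$. Suppose $\alpha\in(0,1/2]$ and*
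$$\mathbb E_{x,y_1,\dots,y_m}\prod_{l}g_l(x,y_l)\ge\alpha.$$
*Then there are a box $P\subseteq X$ and sets $B_l\subseteq Y_l$ such that*
$$\mu(P)\prod_l\mu(B_l)\ge\alpha^K\qquad\text{and}\qquad\Pr[g_l=0\mid P\times B_l]\le\alpha\ \text{ for all }l.$$

**Proof.** Regard $\mathbf y=(y_1,\dots,y_m)$ as one variable, and put $W(x,\mathbf y)=\prod_lg_l(x,y_l)$. By Lemma 3, $W$ is an $r$-graph whose slicewise dimension is bounded in terms of $d$ and $m$. Theorem 6 gives a box $P\times D$ of measure at least $(\alpha/2)^C$ on which $W$ vanishes with probability at most $\alpha/2$.

Let $D'$ consist of those $\mathbf y\in D$ with $\Pr_{x\in P}[W(x,\mathbf y)=0]\le\alpha$. By Markov's inequality, $\mu(D')\ge\mu(D)/2$. Let $B_l$ be the projection of $D'$ to $Y_l$. Then every $y\in B_l$ satisfies $\Pr_{x\in P}[g_l(x,y)=0]\le\alpha$. Since $D'\subseteq\prod_lB_l$, we may take $K=2C+1$. ◀

Now let $k\ge2$, assume Theorem 6 in arity $k-1$, and let $f,\delta$ be as in its statement. Write
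$$X=X_1\times\dots\times X_{k-2},\qquad Y=X_{k-1},\qquad Z=X_k.$$
Put $a=d+1$ and $b=2^{d+1}$. For an $a\times b$ matrix $H$ of zeros and ones, define
$$t(H)=\Pr_{x,\,y_1,\dots,y_a,\,z_1,\dots,z_b}\big[f(x,y_i,z_j)=H_{ij}\text{ for all }i,j\big].$$
Following a standard hybrid strategy, we move from a frequent pattern to a forbidden one by changing one entry at a time.

▶ **Lemma 13.** *There is $K=K(k,d)\ge1$ such that the following holds. Let $H'$ be obtained from $H$ by changing one entry from $1$ to $0$. Suppose $0<\alpha\le\delta$ and $t(H)\ge\alpha$. Then either $t(H')\ge\alpha^K$, or some box $R$ has $\mu(R)\ge\alpha^K$ and $\Pr[f=0\mid R]\le\delta$.*

**Proof.** We may assume the changed entry is $(1,1)$. Fix $\omega=(y_2,\dots,y_a,z_2,\dots,z_b)$, and define two indicators:

- $U_\omega(x,y_1)$ says that $f(x,y_i,z_j)=H_{ij}$ for all $i$ and all $j\ge2$;
- $V_\omega(x,z_1)$ says that $f(x,y_i,z_1)=H_{i1}$ for all $i\ge2$.

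Together they express every constraint except the one at $(1,1)$. By Lemma 3, both are $(k-1)$-graphs with slicewise dimension bounded in terms of $d$.

The average of $U_\omega V_\omega$ over all variables is at least $\alpha$. Hence the set $\Omega$ of those $\omega$ with $\mathbb E_{x,y_1,z_1}U_\omega V_\omega\ge\alpha/2$ has measure at least $\alpha/2$.

For $\omega\in\Omega$, apply Lemma 12 to $U_\omega,V_\omega$ with parameter $\alpha/4$. We obtain a box $R_\omega=P\times B_1\times B_2$ such that, for some $K_0=K_0(k,d)$,
$$\mu(R_\omega)\ge(\alpha/4)^{K_0}\ge\alpha^{3K_0},\qquad\Pr[U_\omega V_\omega=0\mid R_\omega]\le\alpha/2.$$
Set $K=3K_0+4$. If $\Pr[f=0\mid R_\omega]\le\delta$ for some $\omega\in\Omega$, the second alternative holds.

Otherwise, for each $\omega\in\Omega$, at least a $\delta-\alpha/2\ge\alpha/2$ fraction of $R_\omega$ satisfies both $U_\omega V_\omega=1$ and $f=0$. These points, together with $\omega$, realize $H'$. Therefore $t(H')\ge(\alpha/2)^2\alpha^{3K_0}\ge\alpha^K$. ◀

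**Proof of Theorem 6.** For $k=1$, take $R=f^{-1}(1)$. Let $k\ge2$, and let $J$ be the all-ones matrix. By Jensen's inequality,
$$t(J)=\mathbb E_{x,y_1,\dots,y_a}\Big(\mathbb E_z\prod_if(x,y_i,z)\Big)^b\ge\Big(\mathbb E_{x,z}\big(\mathbb E_yf(x,y,z)\big)^a\Big)^b\ge\delta^{ab}.$$
Let $H^*$ have all vectors of $\{0,1\}^a$ as its columns. A realization of $H^*$ shatters $d+1$ points in a link, so $t(H^*)=0$.

Pass from $J$ to $H^*$ in at most $ab$ steps, each changing a one to a zero. At step $s=0,1,\dots$, apply Lemma 13 with $\alpha=\delta^{abK^s}$. The first alternative cannot hold at every step. The first step at which it fails gives the required box, with $C=abK^{ab}$. ◀

**Proof of Corollary 7.** Assume (a). After complementing if necessary, at least half of $R$ consists of edges. Apply Theorem 6 inside $R$ with $\delta=\epsilon/2^{k+1}$, obtaining a box $R'$.

Delete simultaneously from each side of $R'$ the vertices $v$ with $\Pr[f=0\mid R',x_i=v]>2\delta$. At least half of each side remains. In the remaining box, each vertex has nonedge density at most $2^{k-1}\cdot2\delta<\epsilon$. This box has at least $2^{-k}\delta^C|R|$ points, which proves (b) with a larger constant.

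Clearly (b) implies (c). For (c) $\Rightarrow$ (a) we use the counting argument of [20, Lemma 20]. Suppose a link shatters a set $A$ of size $m$, and let $B$ contain one witness for each subset of $A$. Apply (c) to the box with sides $A$, $B$, and the singletons defining the link.

We get $A'\subseteq A$ with $|A'|\ge cm$ such that at least a $c$ fraction of $B$ has density outside $[\epsilon_0,1-\epsilon_0]$ on $A'$. Hoeffding's inequality gives $c\le2\exp(-2(1/2-\epsilon_0)^2cm)$. This bounds $m$ independently of the link. ◀

**Proof of Corollary 8.** Let $C$ be given by Theorem 6. Put $c=1/(2Ck+2)$, $t=\lfloor n^c\rfloor$ and $\delta=n^{-ck}/2$. Under the uniform measure, Theorem 6 gives a box with nonedge density at most $\delta$. Its sides have size at least $\delta^Cn\ge2^{-C}\sqrt n\ge t$ for large $n$.

Choose a uniform $t$-subset of each side. The expected number of nonedges in their product is at most $t^k\delta\le1/2$, so some choice has none. For the last assertion, apply this to whichever of $f$ and $1-f$ has more edges. ◀

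## 6 Proof of Theorem 9

We again use induction on $k$. For $k=2$, take a maximal family of neighborhoods in $X_2$ whose pairwise symmetric differences have measure greater than $\epsilon$. By Theorem 24 it has at most $\epsilon^{-C}$ members. Assign each vertex of $X_1$ to a member within distance $\epsilon$ of its neighborhood. This gives the required partition.

For the rest of the section, let $k\ge3$ and assume Theorem 9 in arity $k-1$. Keep the notation $f(x,y,z)$ on $X\times Y\times Z$. The main task is to partition $X\times Y$ into boxes on which $f$ hardly depends on $y$.

### 6.1 Labels

Let $\eta\in(0,1/2]$ be a parameter, to be chosen later. For each $z\in Z$, apply the induction hypothesis to $f(\cdot,\cdot,z)$ with error $\eta$. This gives sets $N_{z,P}\subseteq Y$, indexed by the boxes $P$ of a partition $\mathcal P_z$ of $X$, where
$$|\mathcal P_z|\le M:=\exp\big(C(k-1,d)\log^{k-2}(1/\eta)\big).$$
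Define $\tilde f(x,y,z)=\mathbf 1[y\in N_{z,P}]$ for $x\in P\in\mathcal P_z$. Then $\Pr[f\ne\tilde f]\le\eta$.

For $N,B\subseteq Y$ with $B$ nonempty, write $\mathrm{bal}(N\mid B)=\min\{\mu(N\mid B),\,1-\mu(N\mid B)\}$.

▶ **Definition 14.** *A* label *is a pair $\lambda=(z_\lambda,P_\lambda)$ with $P_\lambda\in\mathcal P_{z_\lambda}$. We write $N_\lambda$ for its subset of $Y$. The* label of $(x,z)$ *is the unique $\lambda$ with $z_\lambda=z$ and $x\in P_\lambda$. The* weight *of a set $\mathcal L$ of labels, and its* cost *on a box $Q=Q_X\times Q_Y\subseteq X\times Y$, are*
$$w(\mathcal L)=\sum_{\lambda\in\mathcal L}\mu(z_\lambda),\qquad \mathrm{cost}(\mathcal L\mid Q)=\sum_{\lambda\in\mathcal L}\mu(z_\lambda)\,\mu(P_\lambda\mid Q_X)\,\mathrm{bal}(N_\lambda\mid Q_Y).$$

The cost is the error made on $Q\times Z$ by replacing each $\mathbf 1_{N_\lambda}$, for $\lambda\in\mathcal L$, with its majority value on $Q_Y$. The set of all labels has weight at most $M$. Since each $\mathcal P_z$ is a partition,
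$$\sum_{\text{all }\lambda}\mu(z_\lambda)\,\mu(P_\lambda\mid Q_X)=1.\tag{1}$$

The next lemma says that shrinking a *single* side makes a constant fraction of the weight cheap to discard. Its constants do not depend on $M$.

▶ **Lemma 15.** *There are $K\ge1$ and $\gamma\in(0,1)$, depending only on $k$ and $d$, such that the following holds. Let $\theta\in(0,1/2]$, let $\mathcal L$ be a set of labels, and let $Q\subseteq X\times Y$ be a box with*
$$\Pr[f\ne\tilde f\mid Q\times Z]\le\theta^K.$$
*Then there are $\mathcal L'\subseteq\mathcal L$ and a box $Q'\subseteq Q$, differing from $Q$ in at most one side, such that*
$$\mu(Q'\mid Q)\ge\theta^K,\qquad w(\mathcal L')\ge\gamma\,w(\mathcal L),\qquad\mathrm{cost}(\mathcal L'\mid Q')\le\theta.$$

**Proof.** Condition the measures on $Q$, and intersect each $P_\lambda$ with $Q_X$ and each $N_\lambda$ with $Q_Y$. We may thus assume $Q=X\times Y$. Put $\gamma=1/(k+2^d)$, and suppose the conclusion fails.

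We construct $z_1,\dots,z_{d+1}$ such that, for $0\le j\le d+1$,
$$\Pr_{x,\,(y_s)_{s\in\{0,1\}^j}}\big[f(x,y_s,z_i)=s_i\text{ for all }s\text{ and all }i\le j\big]\ge\theta^{a_j}.\tag{2}$$
The exponents $a_j$, and the exponents $b_j$ below, are defined recursively from $k$ and $d$ without reference to $K$. For $j=0$, (2) holds with $a_0=0$. For $j=d+1$, it gives a link shattering $d+1$ points, a contradiction.

Suppose (2) holds for some $j\le d$. Put $m=2^j$ and $\tau=\theta^{k-1+2m}$.

*Step 1: realize the current level on a box.* For $s\in\{0,1\}^j$, let $g_s(x,y)$ indicate that $f(x,y,z_i)=s_i$ for all $i\le j$. By Lemma 3, we may apply Lemma 12 to these functions with $\alpha=\theta^{a_j}\tau/(8m)$. Note that $\alpha$ is at least a fixed power of $\theta$. We obtain a box $A=A_1\times\dots\times A_{k-2}$ and sets $B_s\subseteq Y$ with
$$\mu(A)\prod_s\mu(B_s)\ge\theta^{b_j},\qquad\Pr[g_s=0\mid A\times B_s]\le\frac{\tau}{8m}.\tag{3}$$
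We take $K=\max_{j\le d}(b_j+k+2^{j+1}+j+2)$, so that $\theta^{K-b_j}\le\tau/(8m)$. The hypothesis of the lemma then gives
$$\Pr[f\ne\tilde f\mid A\times B_s\times Z]\le\frac{\tau}{8m}\qquad\text{for every }s.\tag{4}$$

*Step 2: many labels survive each restriction.* Let $P_{\lambda,i}$ be the $i$-th side of $P_\lambda$. For $i\le k-2$ and $s\in\{0,1\}^j$, define
$$\mathcal L_i=\{\lambda\in\mathcal L:\ \mu(P_{\lambda,i}\mid A_i)\le\theta\,\mu(P_{\lambda,i})\},\qquad\mathcal L^s=\{\lambda\in\mathcal L:\ \mathrm{bal}(N_\lambda\mid B_s)\le\theta\}.$$
By (1), shrinking $X_i$ to $A_i$ makes the cost of $\mathcal L_i$ at most $\theta$. Likewise, shrinking $Y$ to $B_s$ makes the cost of $\mathcal L^s$ at most $\theta$. By (3), each of these restrictions has measure at least $\theta^K$.

Since the conclusion fails, each of these $k-2+m$ families has weight less than $\gamma w(\mathcal L)$. The set $\mathcal L^*$ of remaining labels of $\mathcal L$ therefore has weight at least $\gamma w(\mathcal L)$. The conclusion also fails for $Q'=Q$, so $\mathrm{cost}(\mathcal L^*\mid Q)>\theta$. Hence
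$$\sum_{\lambda\in\mathcal L^*}\mu(z_\lambda)\,\mu(P_\lambda\mid A)\ \ge\ \theta^{k-2}\sum_{\lambda\in\mathcal L^*}\mu(z_\lambda)\,\mu(P_\lambda)\ \ge\ \theta^{k-1}.\tag{5}$$

*Step 3: add a level.* Choose independently $x\in A$, $z\in Z$, and $y_{s0},y_{s1}\in B_s$ for each $s$. By (5), the label $\lambda$ of $(x,z)$ lies in $\mathcal L^*$ with probability at least $\theta^{k-1}$. In that case $\mathrm{bal}(N_\lambda\mid B_s)>\theta$ for every $s$. So, with probability at least $\theta^{k-1}\theta^{2m}=\tau$,
$$\tilde f(x,y_{se},z)=e\qquad\text{for all }s\in\{0,1\}^j\text{ and }e\in\{0,1\}.$$
By (3) and (4), the probability that some $(s,e)$ has $g_s(x,y_{se})=0$ or $f(x,y_{se},z)\ne\tilde f(x,y_{se},z)$ is at most $4m\cdot\tau/(8m)=\tau/2$.

We can therefore fix $z=z_{j+1}$ so that the event in (2) for $j+1$ has conditional probability at least $\tau/2$. The conditioning event has probability $\mu(A)\prod_s\mu(B_s)^2\ge\theta^{2b_j}$. Thus (2) holds for $j+1$ with $a_{j+1}=2b_j+k+2m$. ◀

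### 6.2 Removing the dependence on one coordinate

▶ **Proposition 16.** *Let $\epsilon$ be sufficiently small in terms of $k$ and $d$. There are a partition of $X\times Y$ into $\exp(O_{k,d}(\log^{k-1}(1/\epsilon)))$ boxes $Q$, and functions $h_Q:X\times Z\to\{0,1\}$, such that*
$$\Pr\big[f(x,y,z)\ne h_{Q(x,y)}(x,z)\big]\le5\epsilon.$$

**Proof.** Take $K,\gamma$ from Lemma 15, and set
$$\theta=\epsilon^2,\qquad\beta=\theta^K,\qquad\eta=\epsilon\beta,\qquad r=\big\lceil\gamma^{-1}\ln(M/\epsilon)\big\rceil,\qquad D=\big\lceil r/(\epsilon\beta)\big\rceil.$$
As $k\ge3$, we have $r=O(\log^{k-2}(1/\epsilon))$. In particular $r\le1/\epsilon$ for small $\epsilon$, and $\log D=O(\log(1/\epsilon))$.

*The tree.* We grow a tree whose nodes are pairs $(Q,\mathcal L)$. The root consists of $X\times Y$ and the set of all labels. A node is a leaf if one of the following holds:

**(i)** $w(\mathcal L)\le\epsilon$;

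**(ii)** $\Pr[f\ne\tilde f\mid Q\times Z]>\beta$;

**(iii)** its depth is $D$.

At any other node, Lemma 15 supplies $Q'$ and $\mathcal L'$. The *first child* is $(Q',\mathcal L\setminus\mathcal L')$. The *second child* is $(Q\setminus Q',\mathcal L)$, and is omitted if $Q'=Q$. Only one side was shrunk, so $Q\setminus Q'$ is a box. The leaves therefore partition $X\times Y$ into boxes.

A step to a first child multiplies the weight by at most $1-\gamma$. Hence every path has at most $r$ such steps. A leaf is determined by the depths at which they occur, so the number of leaves is at most
$$(D+1)^r=\exp\big(O(\log^{k-1}(1/\epsilon))\big).$$

*Most points reach a leaf of type (i).* Leaves of type (ii) have total measure at most $\eta/\beta=\epsilon$. Next, follow the path of a random point of $X\times Y$. At each internal node it moves to the first child with conditional probability at least $\beta$. Its expected length is thus at most $r/\beta$. So leaves of type (iii) have total measure at most $r/(\beta D)\le\epsilon$.

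*The functions $h_Q$.* When a label $\lambda$ is discarded on entering a first child with box $Q'$, its *vote* at that node is a majority value of $\mathbf 1_{N_\lambda}$ on $Q'_Y$. For a leaf $Q$, let $h_Q(x,z)$ be the vote of the label of $(x,z)$ if that label was discarded on the path to $Q$. Otherwise let $h_Q(x,z)=0$.

An error at $(x,y,z)$ requires one of four events.

- We have $f(x,y,z)\ne\tilde f(x,y,z)$. This has probability at most $\eta\le\epsilon$.
- The leaf is not of type (i). This has probability at most $2\epsilon$.
- The leaf $(Q,\mathcal L)$ is of type (i), and the label of $(x,z)$ is still in $\mathcal L$. Given the leaf, this has probability at most $w(\mathcal L)\le\epsilon$.
- The label was discarded, and its vote differs from $\tilde f(x,y,z)$. Summing over all first children, this has probability $\sum\mu(Q')\,\mathrm{cost}(\mathcal L'\mid Q')\le r\theta\le\epsilon$.

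The total is at most $5\epsilon$. ◀

**Proof of Theorem 9.** Apply Proposition 16 with each of $X_1,\dots,X_{k-1}$ in the role of $Y$. Let $\mathcal P$ be the common refinement of the $k-1$ partitions. It consists of $\exp(O(\log^{k-1}(1/\epsilon)))$ boxes.

Fix $P\in\mathcal P$ and $z\in Z$. For each $i\le k-1$, the function $f(\cdot,z)$ agrees on $P$ with a function independent of coordinate $i$, except with some conditional probability $e_i(P,z)$. The average of $e_i$ over $P$ and $z$, weighted by $\mu$, is at most $5\epsilon$.

Take independent random points $u,u'\in P$, and change $u$ into $u'$ one coordinate at a time. Each intermediate point is distributed as a random point of $P$. So step $i$ changes the value of $f(\cdot,z)$ with probability at most $2e_i(P,z)$. Writing $p=\Pr_{u\in P}[f(u,z)=1]$, we get
$$\min\{p,1-p\}\le2p(1-p)=\Pr[f(u,z)\ne f(u',z)]\le2\sum_ie_i(P,z).$$
Put $z$ in $N_P$ when $p\ge1/2$. The total error is at most $10(k-1)\epsilon$. Rescaling $\epsilon$ and enlarging $C$ gives the theorem for all $\epsilon\le1/2$. ◀

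## 7 Analysis of a hard example

In this section $n$ is a sufficiently large integer, and $\mu$ is uniform. We build a $3$-graph whose edges are rare, but occur in every large box made up mostly of typical points.

### 7.1 Two ingredients

A *term* on a set $V$ of Boolean variables is a pair $T=(T^+,T^-)$ of disjoint subsets of $V$. An assignment *satisfies* $T$ if it is $1$ on $T^+$ and $0$ on $T^-$.

The next lemma describes an unambiguous DNF with a quadratic certificate gap. Such formulas were obtained up to logarithmic factors in [4], and optimally by Pabbaraju [22]. We claim no novelty for the lemma or its construction, and include a proof for completeness.

▶ **Lemma 17.** *There is a family $\mathcal T$ of terms on a set $V$ of $n^2$ variables such that:*

**(a)** *every term has $1\le|T^+|\le n$ and $|T^+\cup T^-|\le8n$;*

**(b)** *no assignment satisfies two different terms;*

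**(c)** *for every $F\subseteq V$ with $|F|\le n^2/2$, some term has $T^+\cap F=\varnothing$.*

**Proof.** Split $V$ into sets $V_1,\dots,V_n$ of size $n$. For each ordered pair $i\ne j$, choose independently a uniform ordering $\pi_{ij}$ of $V_i$. For $S\subseteq V_i$ with $|S|\ge n/2$, let $r_j(S)$ be the first position of $\pi_{ij}$ occupied by an element of $S$.

We have $\Pr[r_j(S)>t]\le2^{-t}$, so $\mathbb E(3/2)^{r_j(S)}\le3$. Therefore
$$\Pr\Big[\sum_{j\ne i}r_j(S)>7n\Big]\le3^n(2/3)^{7n}<(3/17)^n.$$
There are at most $n2^n\le4^n$ choices of $(i,S)$. So we can fix the orderings to make all these sums at most $7n$.

For each $(i,S)$, define a term with $T^+=S$. Let $T^-$ consist of $V_i\setminus S$ and, for every $j\ne i$, the first $r_j(S)$ elements of $\pi_{ji}$. This gives (a).

Two terms with the same $i$ conflict inside $V_i$. Now consider $(i,S)$ and $(j,S')$ with $i\ne j$, and assume by symmetry that $r_i(S')\le r_j(S)$. The variable in position $r_i(S')$ of $\pi_{ji}$ is negative in the first term and positive in the second. This gives (b).

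For (c), choose $i$ with $|F\cap V_i|\le n/2$, and take $S=V_i\setminus F$. ◀

For a prime power $q$ and $a,b\in\mathbb F_q^2$, put $a*b=a_1b_1+a_2+b_2$.

▶ **Lemma 18.** *Fix $s\in\mathbb F_q$. The bipartite graph $\{(a,b):a*b=s\}$ is $q$-regular, and two distinct vertices on the same side have at most one common neighbor. Under the uniform measure, the kernel*
$$\kappa(a,b)=q\,\mathbf 1[a*b=s]-1$$
*satisfies $\mathbb E|\kappa|\le2$ and has $L^2$ operator norm at most $q^{-1/2}$.*

**Proof.** Given $a$ and $b_1$, exactly one $b_2$ solves $a*b=s$. Distinct $a,a'$ have one common neighbor if $a_1\ne a_1'$, and none otherwise. The same holds for the other side by symmetry.

So the adjacency matrix $G$ satisfies $GG^{\top}=qI+J-B$, where $J$ is the all-ones matrix and $B$ is block diagonal with all-ones blocks. As $B$ is positive semidefinite, $\|G-J/q\|\le\sqrt q$. The operator with kernel $\kappa$ has matrix $(G-J/q)/q$, which gives the norm bound. Finally, $\mathbb E|\kappa|\le q\Pr[a*b=s]+1=2$. ◀

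### 7.2 The construction

Let $q$ be a power of $2$ with $n^{30}\le q<2n^{30}$, and put $\hat q=q^{6000n}$. For each pair $e\in\{12,13,23\}$ we introduce two kinds of *slots*:

- a *variable slot* $\sigma=(e,v)$ for each $v\in V$, with $q_\sigma=q$;
- a *check slot* $\sigma=(e,T)$ for each $T\in\mathcal T$, with $q_\sigma=\hat q$.

Both members of $e$ *own* these slots. A vertex $x_i\in X_i$ is a list of vectors $x_{i,\sigma}\in\mathbb F_{q_\sigma}^2$, one for each slot owned by $i$.

At a point $(x_1,x_2,x_3)$, a slot $\sigma$ owned by $i$ and $j$ has the *value* $\mathrm{val}_\sigma=x_{i,\sigma}*x_{j,\sigma}$. Each pair $e$ thus determines an assignment $\zeta^e\in\{0,1\}^V$, where $\zeta^e_v=1$ exactly when $\mathrm{val}_{(e,v)}=0$.

The *$T$-record* of a point lists its vectors in all slots $(e,v)$ with $v\in T^+\cup T^-$. There are at most $48n$ such vectors, and so at most $q^{96n}$ possible records. Fix an injection $\mathrm{code}_T$ from these records into $\mathbb F_{\hat q}$. A $T$-record is *valid* if it makes all of $\zeta^{12},\zeta^{13},\zeta^{23}$ satisfy $T$.

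▶ **Definition 19.** *Set $f(x_1,x_2,x_3)=1$ if, for some $T\in\mathcal T$, the $T$-record $\rho$ is valid and*
$$\mathrm{val}_{(12,T)}=\mathrm{val}_{(13,T)}=\mathrm{val}_{(23,T)}=\mathrm{code}_T(\rho).$$
*Otherwise set $f(x_1,x_2,x_3)=0$.*

The check slots ensure that any two vertices of an edge determine both $T$ and $\rho$. This keeps the links simple.

▶ **Proposition 20.** $\mathrm{SVC}(f)\le2$.

**Proof.** We fix $x_1$, the other two cases being identical. Consider the pairs $(T,\rho)$ in which $\rho$ is a valid $T$-record agreeing with $x_1$. Let $Y_{T,\rho}$ be the set of $x_2$ that agree with $\rho$ and satisfy $\mathrm{val}_{(12,T)}=\mathrm{code}_T(\rho)$. Define $Z_{T,\rho}\subseteq X_3$ likewise, using the pair $13$.

If $x_2\in Y_{T,\rho}$, then $\zeta^{12}$ satisfies $T$. This determines $T$ by Lemma 17(b), and $\mathrm{val}_{(12,T)}$ then determines $\rho$. So the sets $Y_{T,\rho}$ are pairwise disjoint, and so are the sets $Z_{T,\rho}$.

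Apart from isolated vertices, the link is thus a vertex-disjoint union of graphs on the sets $Y_{T,\rho}\times Z_{T,\rho}$. Each is defined by the single equation $\mathrm{val}_{(23,T)}=\mathrm{code}_T(\rho)$. Projection to the slot $(23,T)$ maps it into a graph from Lemma 18, preserving edges and nonedges.

Suppose three vertices $a,b,c$ on one side were shattered. They lie in one of these graphs, together with the vertices whose traces are $\{a,b,c\}$, $\{a,b\}$ and $\{a\}$. The images of $a$ and $b$ are then distinct and have two distinct common neighbors. This contradicts Lemma 18. ◀

### 7.3 Large boxes contain edges

Let $x_1,x_2,x_3$ be independent random vertices, with arbitrary distributions. Call them *$\Lambda$-spread* on a set $\Sigma$ of slots if
$$\Pr[x_{i,I}=\xi]\le\Lambda\prod_{\sigma\in I}q_\sigma^{-2+1/20}$$
for every $i$, every set $I\subseteq\Sigma$ of slots owned by $i$, and every value $\xi$.

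▶ **Lemma 21.** *Suppose $x_1,x_2,x_3$ are independent and $\Lambda$-spread on $\Sigma$. Choose targets $s_\sigma\in\mathbb F_{q_\sigma}$, and put $\kappa_\sigma=q_\sigma\mathbf 1[\mathrm{val}_\sigma=s_\sigma]-1$. Then every nonempty $J\subseteq\Sigma$ satisfies*
$$\Big|\mathbb E\prod_{\sigma\in J}\kappa_\sigma\Big|\le\Lambda^3\prod_{\sigma\in J}2q_\sigma^{-1/15}.$$

**Proof.** Let $\Pi=\prod_{\sigma\in J}q_\sigma$. Let $\phi_i$ be the density, relative to the uniform measure, of the restriction of $x_i$ to its slots in $J$. Each slot has two owners, so $\prod_i\|\phi_i\|_\infty\le\Lambda^3\Pi^{1/10}$. The expectation to be bounded is the uniform average of $\phi_1\phi_2\phi_3\prod_{\sigma\in J}\kappa_\sigma$.

By symmetry, assume that the set $J_{12}$ of slots in $J$ belonging to the pair $12$ has $\prod_{\sigma\in J_{12}}q_\sigma\ge\Pi^{1/3}$. Fix all vectors in the slots of $J\setminus J_{12}$. This fixes $\phi_3$ and the kernels of those slots.

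By Lemma 18, the tensor product of the remaining kernels has operator norm at most $\Pi^{-1/6}$. So the average over the vectors in $J_{12}$ has absolute value at most
$$\Lambda^3\,\Pi^{1/10-1/6}\prod_{\sigma\in J\setminus J_{12}}|\kappa_\sigma|.$$
Averaging over the fixed vectors contributes a factor of at most $2^{|J|}$. ◀

Call a point *blank* if $\zeta^{12},\zeta^{13},\zeta^{23}$ are all identically zero. Blank points are nonedges, since every term has a positive variable. The points that are not blank have measure at most $3n^2/q\le1/10$.

▶ **Proposition 22.** *Let $R$ be a box with $\mu(R)\ge q^{-n^2/200}$ in which at least half of the points are blank. Then*
$$q^{-20000n}<\Pr[f=1\mid R]\le1/2.$$

**Proof.** The upper bound holds because blank points are nonedges. For the lower bound, write $R=A_1\times A_2\times A_3$.

*Step 1: split the sides into spread pieces.* We use the density-restoring partition of [14]. Start with $A'=A_i$. While $|A'|>|A_i|/100$, choose an inclusion-maximal set $I$ of slots owned by $i$ for which some value $\xi$ satisfies
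$$\Pr_{x_i\in A'}[x_{i,I}=\xi]\ge\prod_{\sigma\in I}q_\sigma^{-2+1/20}.\tag{6}$$
The empty set qualifies, so such an $I$ exists. Declare $\{x_i\in A':x_{i,I}=\xi\}$ a *piece* with *fixed slots* $I$, and remove it from $A'$.

By maximality, a uniform element of this piece satisfies the spreadness inequality with $\Lambda=1$ on the slots outside $I$. The piece has measure at most $\prod_{\sigma\in I}q_\sigma^{-2}$, so (6) gives
$$q^{|I|/20}\le1/\mu(A')\le100\,q^{n^2/200}.$$
Hence $|I|\le n^2/6$ for large $n$.

Products of three pieces cover at least $97/100$ of $R$. Those in which at least a quarter of the points are blank cover a fraction of $R$ that is at least $1/2-3/100-1/4>1/5$. Fix one such product $R'$.

*Step 2: find a term that is still available.* Call a slot *touched* if it is fixed in one of the three pieces of $R'$. At most $n^2/2$ slots are touched.

On $R'$, the value of a touched slot depends on at most one of $x_1,x_2,x_3$. So the points of $R'$ at which every touched variable slot has nonzero value form a box $R''$. It contains all blank points of $R'$, and thus $|R''|\ge|R'|/4$. In particular each side keeps at least a quarter of its elements. A uniform point of $R''$ is therefore $4$-spread on the untouched slots.

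Form $F\subseteq V$ by taking $v$ for each touched slot $(e,v)$, and one positive variable of $T'$ for each touched slot $(e,T')$. Lemma 17(c) gives a term $T$ with $T^+\cap F=\varnothing$. The slots $(e,v)$ with $v\in T^+$ are untouched, and so are the three slots $(e,T)$. Every touched slot $(e,v)$ with $v\in T^-$ already has $\zeta^e_v=0$ throughout $R''$.

*Step 3: satisfy the term.* Let $\Sigma^+$ and $\Sigma^-$ be the sets of untouched slots $(e,v)$ with $v\in T^+$ and $v\in T^-$, respectively. Then $|\Sigma^+|\le3n$ and $|\Sigma^+\cup\Sigma^-|\le24n$. With all targets equal to $0$, the indicator that the $T$-record is valid equals, on $R''$,
$$q^{-|\Sigma^+|}\Big(1-\frac1q\Big)^{|\Sigma^-|}\prod_{\sigma\in\Sigma^+}(1+\kappa_\sigma)\prod_{\sigma\in\Sigma^-}\Big(1-\frac{\kappa_\sigma}{q-1}\Big).$$
Expand the last two products. By Lemma 21 and $q^{-1/15}\le n^{-2}$, the expectations of the nonconstant terms have total absolute value at most
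$$64\big((1+2n^{-2})^{24n}-1\big)\le1/2$$
for large $n$. So the record is valid with probability at least $q^{-3n}/4$. As there are at most $q^{96n}$ records, some valid record $\rho$ has probability at least $q^{-99n}/4\ge4q^{-100n}$ in $R''$.

*Step 4: pass the checks.* Condition on the record being $\rho$. This restricts each vertex separately, so the three vertices remain independent. They are now $q^{100n}$-spread on the three slots $(e,T)$.

Give these slots the target $\mathrm{code}_T(\rho)$. Since $\hat q^{-1/15}=q^{-400n}$, Lemma 21 shows that all three checks hold with probability
$$\hat q^{-3}\,\mathbb E\prod_e(1+\kappa_{(e,T)})\ \ge\ \hat q^{-3}\big(1-7\cdot q^{300n}\cdot2q^{-400n}\big)\ \ge\ \tfrac12q^{-18000n}.$$
Every point obtained in this way is an edge. Combining the four steps,
$$\Pr[f=1\mid R]\ \ge\ \tfrac15\cdot\tfrac14\cdot4q^{-100n}\cdot\tfrac12q^{-18000n}\ >\ q^{-20000n}.\qquad◀$$

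**Proof of Theorem 11.** Given a small $\epsilon$, take the largest $n$ with $(2n^{30})^{-20000n}\ge\epsilon$. Then $n\log n=\Theta(\log(1/\epsilon))$ and $q^{-20000n}\ge\epsilon$. Let $f$ be as in Definition 19. By Proposition 20, $\mathrm{SVC}(f)\le2$.

Consider disjoint $\epsilon$-homogeneous boxes of total measure at least $1/2$. By Proposition 22, in each one of measure at least $q^{-n^2/200}$, more than half of the points are not blank. Such boxes have total measure at most $2\cdot\frac1{10}$.

The smaller boxes thus cover measure at least $3/10$. Their number is at least
$$\tfrac3{10}\,q^{n^2/200}=\exp\big(\Omega(n^2\log n)\big)=\exp\left(\Omega\Big(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\right).\qquad◀$$

## 8 Comparison with the Regularity Lemma

A regularity lemma partitions each $X_i$ separately, so its boxes form a grid. The partitions in Corollary 10 need not be grids. Table 1 shows the effect of this freedom.

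**Table 1** Worst-case costs for fixed $k$ and a fixed, sufficiently large bound on the slicewise VC dimension. Here $L=\log(1/\epsilon)$. In both kinds of partition, boxes of total measure $\epsilon$ may fail to be $\epsilon$-homogeneous.

| Quantity | $k=2$ | $k\ge3$ |
|---|---|---|
| Inverse measure of one good box | $e^{O(L)}$ [20] | $e^{O(L)}$ (Corollary 7) |
| Boxes in a partition | $e^{O(L)}$ [16] | between $e^{\Omega(L^2/\log L)}$ and $e^{O(L^{k-1})}$ (Theorem 11, Corollary 10) |
| Boxes in a grid | $e^{O(L)}$ [3, 17, 10] | $2^{(1/\epsilon)^{\Theta(1)}}$ [25, 11] |

For graphs, all three quantities are polynomial in $1/\epsilon$. For each $k\ge3$ they have three different orders of growth: polynomial, quasi-polynomial and exponential.

## 9 Concluding remarks

The following questions remain open.

1. For $k\ge4$, the optimal power of $\log(1/\epsilon)$ in Corollary 10(b) lies between $2$ and $k-1$. Does it grow with $k$?
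2. Can the factor $\log\log(1/\epsilon)$ be removed from Theorem 11? Does a superpolynomial lower bound hold already for slicewise VC dimension one?
3. Our proof of Theorem 6 gives a very large exponent $C(k,d)$. What is its true order of growth?

## A Appendix: results used

▶ **Theorem 23** (Sauer–Shelah Lemma). *A family of VC dimension at most $d$ has at most $\sum_{i\le d}\binom ti\le(t+1)^d$ traces on any set of $t$ points.*

▶ **Theorem 24** (Haussler's Packing Lemma [16]). *Let $\mathcal F$ be a family of subsets of a finite probability space, with VC dimension at most $d$, and let $\epsilon\in(0,1)$. If $\mu(A\triangle B)>\epsilon$ for all distinct $A,B\in\mathcal F$, then $|\mathcal F|\le e(d+1)(2e/\epsilon)^d$.*
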